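\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rind}{\rho_{\mathrm{IND}}}
\newcommand{\riid}{\rho_{\mathrm{IID}}}

\begin{document}

\title{How much can independence improve worst-case law invariant coherent risk measures? The sharp constant $\sqrt{\ln 2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When only the mean and variance of a loss are known, the worst-case value of a law invariant coherent risk measure is the mean plus a premium, for which Li found a closed form. We ask how much of this premium can be saved if the loss is known to be a sum of $n$ independent terms with given variances. We show that a fraction of at least $\sqrt{n(2^{1/n}-1)}>\sqrt{\ln2}\approx0.83$ remains, for every such risk measure and all variances. The proof constructs the independent terms from a rearrangement of the risk spectrum. By a recent theorem of Lebedev on hypergraphs, Conditional Value-at-Risk at level one half attains the bound for identically distributed terms, and $\sqrt{\ln2}$ is the best constant valid for all $n$. It also follows that no distribution of unit variance is farther from the infinitely divisible laws, in quadratic Wasserstein distance, than the fair coin. We apply the bound to robust portfolio optimization with independent factors.
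\end{abstract}

\section{Introduction}

A risk manager who knows only the first two moments of a loss can guard against model error by reporting the largest risk consistent with them. El Ghaoui et al.\ (2003) \cite{EOO} computed this value for Value-at-Risk, and Chen et al.\ (2011) \cite{CHZ} for Conditional Value-at-Risk (CVaR). Li (2016) \cite{Li} solved the problem for all law invariant coherent risk measures. The worst case exceeds the mean by a premium equal to the standard deviation times an explicit coefficient. The same formula holds for a portfolio, because every distribution with the right mean and variance is the portfolio loss under some admissible joint distribution of returns.

That last step uses complete freedom in the dependence between assets. The worst-case loss for CVaR takes only two values, which is impossible for a sum of several nonconstant independent terms. One may therefore suspect that the formula is very conservative for a portfolio spread over many independent sources of risk. The central limit theorem encourages this suspicion: at tail probability $\epsilon$, the CVaR premium of a normal loss grows like $\sqrt{2\ln(1/\epsilon)}$, whereas the worst-case premium grows like $1/\sqrt{\epsilon}$.

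Li's result has been extended to general distortion risk measures (Cai et al.\ (2025) \cite{CLM}), and refined using higher moments, symmetry, Wasserstein distances and other convex constraints (see \cite{BPV,CRV,GLWZ,SZ}). Independence is not a convex constraint, and the work on it that we know concerns a single threshold. Z.~Li and Prokhorov (2024) \cite{LP} study bounds for quantiles and stop-loss values of independent sums through two-point distributions; the number $2^{1/n}-1$ already appears in their bound for the median. Lebedev (2026) \cite{Leb} used an inequality for independent sums to extend to hypergraphs the theorem of Ahlswede and Katona (1978) \cite{AK} on sums of squared degrees. His theorem can be read as an upper bound on the CVaR of an i.i.d.\ sum. These results do not say what happens for a general risk measure, where one choice of the summands has to be unfavorable at all quantile levels at once.

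We determine how far independence can improve Li's formula over the whole class of risk measures that it covers. For every law invariant coherent risk measure, and any number of independent terms with any given variances, the worst-case premium is at least $\sqrt{\ln2}$ times Li's premium. The saving is thus always below $17\%$. The main step is a rearrangement theorem, which rests on an identity for the third central moment. This lower bound is our contribution, and its proof is self-contained. CVaR at level one half shows that it cannot be improved. We prove this directly for two terms with arbitrary variances. For $n\ge3$ identically distributed terms, and for the limiting constant, we deduce it from Lebedev's theorem.

Section 2 contains the construction, the lower bound and its sharpness. Section 3 gives the consequences for robust portfolio optimization.

\section{Analytical Results}

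All random variables are defined on an atomless probability space, and $F_Z^{-1}$ is the quantile function of $Z$. We regard functions on $(0,1]$ as random variables under Lebesgue measure. Two such functions are rearrangements of each other if they have the same distribution.

\begin{defn}
(Acerbi \cite{Ace}, Kusuoka \cite{Kus}) A spectrum is a non-decreasing probability density $\phi$ on $(0,1)$. For a spectrum $\phi$ and a nonempty set $\Phi$ of spectra, put
\[
\rho_\phi(Z):=\int_0^1\phi(u)F_Z^{-1}(u)\,du,\qquad \rho_\Phi(Z):=\sup_{\phi\in\Phi}\rho_\phi(Z),
\]
\[
K_\phi:=\Big(\int_0^1\phi^2-1\Big)^{1/2},\qquad K_\Phi:=\sup_{\phi\in\Phi}K_\phi .
\]
\end{defn}

\begin{assumption}\label{ass}
The coefficient $K_\Phi$ is finite.
\end{assumption}

This covers every real-valued law invariant coherent risk measure on $L^2$. Such a measure has the form $\rho_\Phi$ \cite{Kus,Sha} and is continuous \cite{RS}, so $\rho_\Phi(Z)\le C\|Z\|_2$ for some $C$. Applying this to truncations of $\phi$ gives $\|\phi\|_2\le C$ for all $\phi\in\Phi$.

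Li's formula \cite[Theorem 3]{Li} is
\begin{equation}\label{eq:li}
\sup\{\rho_\Phi(Z):\ \E Z=\mu,\ \Var Z=s^2\}=\mu+sK_\Phi .
\end{equation}
It is stated there for bounded spectra. It holds for square integrable ones by the Cauchy--Schwarz inequality, since $\rho_\phi(Z)-\mu=\int(\phi-1)(F_Z^{-1}-\mu)$.

For $\sigma\in[0,\infty)^n$ we study the problem
\begin{align*}
\rind(\mu,\sigma,\Phi):=\quad\sup\quad&\rho_\Phi(\mu+X_1+\dots+X_n)\\
\text{subject to}\quad&X_1,\dots,X_n\text{ independent},\\
&\E X_i=0,\quad \Var X_i=\sigma_i^2 .
\end{align*}
We write $\riid(\mu,s,n,\Phi)$ for the supremum over centered i.i.d.\ terms of variance $s^2/n$, and we write $\phi$ in place of $\{\phi\}$. By \eqref{eq:li}, the two values are at most $\mu+\|\sigma\|_2K_\Phi$ and $\mu+sK_\Phi$. Our lower bounds involve
\[
\kappa(\sigma):=\max\Big\{\sum_{i=1}^n\sigma_i\sqrt{2^{\theta_i}-1}:\ \theta_i\ge0,\ \sum_{i=1}^n\theta_i=1\Big\},\qquad
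\gamma_n:=\sqrt{n(2^{1/n}-1)} .
\]
The numbers $\gamma_n$ decrease from $1$ to $\sqrt{\ln2}$. Equivalently, $\kappa(\sigma)$ is the maximum of $\sum\sigma_i\sqrt{w_i}$ over $w_i\ge0$ with $\prod(1+w_i)\le2$. For $\sigma\neq0$, the choice $w_i=\gamma_n^2\sigma_i^2/\|\sigma\|_2^2$ is feasible by the arithmetic--geometric mean inequality. Hence
\begin{equation}\label{eq:kappa}
\kappa(\sigma)\ge\gamma_n\|\sigma\|_2\ge\sqrt{\ln2}\,\|\sigma\|_2 .
\end{equation}

We treat a single spectrum first and then pass to $\rho_\Phi$. For a bounded measurable function $g$ on $(0,1]$, define
\[
m(u):=\frac1u\int_0^ug,\qquad V(u):=\int_0^u(g(v)-m(u))^2dv,\qquad D(u):=u\,(g(u)-m(u)),
\]
with $V(0):=0$. We add a subscript when the function needs to be named. Differentiation gives, almost everywhere,
\begin{equation}\label{eq:der}
m'(u)=D(u)/u^2,\qquad V'(u)=D(u)^2/u^2 .
\end{equation}
In particular $\Var g=V(1)=\int_0^1(g-m)^2$, a classical identity (see Efron and Johnstone \cite{EJ}). For $\theta\in(0,1]$ put
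\[
H_\theta(g):=\theta\int_0^1D(u)^2u^{-1-\theta}\,du .
\]
The first lemma turns $g$ into independent losses. They are the rescaled terms of the H\'ajek projection \cite{Haj} of a function of a maximum. For an indicator $g=\mathbf 1_{(0,a]}$ and equal $\theta_i$, this function corresponds to the clique in \cite{AK,Leb}.

\begin{lem}\label{lem:con}
Let $g$ be bounded with $\Var g>0$, and let $h$ be its non-decreasing rearrangement. Let $\theta_1,\dots,\theta_n>0$ have sum one. There are independent centered $X_i$ of variance $\sigma_i^2$ whose sum $S$ satisfies, for every $q\in L^2(0,1)$,
\[
\int_0^1qF_S^{-1}\ \ge\ \sum_{i=1}^n\sigma_i\sqrt{H_{\theta_i}(g)}-\|q-h\|_2\|\sigma\|_2 .
\]
If the $\sigma_i$ are equal and $\theta_i=1/n$, the $X_i$ are identically distributed.
\end{lem}

\begin{proof}
Take independent $U_i$ with $\mathbb P(U_i\le u)=u^{\theta_i}$ on $(0,1]$. Then $M:=\max_iU_i$ is uniform. Put
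\[
\psi_i(u):=\E[g(M)\mid U_i=u],\qquad \bar\psi_i(u):=\E[g(M)\mid U_i\le u].
\]
The event that some $U_j$ with $j\ne i$ exceeds $u$ contributes equally to these two expectations. Its complement has probability $u^{1-\theta_i}$, and on it the conditional means are $g(u)$ and $m(u)$ respectively. Therefore
\[
\psi_i(u)-\bar\psi_i(u)=u^{1-\theta_i}(g(u)-m(u))=u^{-\theta_i}D(u).
\]
The variance identity, applied to $v\mapsto\psi_i(v^{1/\theta_i})$, now gives
\[
\Var\psi_i(U_i)=\int_0^1(\psi_i-\bar\psi_i)^2\,\theta_iu^{\theta_i-1}du=H_{\theta_i}(g).
\]
This is positive, because $\Var g>0$ prevents $D$ from vanishing almost everywhere. Set
\[
X_i:=\sigma_i\,\frac{\psi_i(U_i)-\E g(M)}{\sqrt{H_{\theta_i}(g)}} .
\]
Conditioning on $U_i$ shows that $\E[g(M)X_i]=\sigma_i\sqrt{H_{\theta_i}(g)}$. The Hardy--Littlewood inequality gives $\int hF_S^{-1}\ge\E[g(M)S]$. Replacing $h$ by $q$ costs at most $\|q-h\|_2\|S\|_2$.
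\end{proof}

It remains to rearrange a given function so that $H_\theta$ is large. For the fair coin $g=\mathbf 1_{(1/2,1]}-\mathbf 1_{(0,1/2]}$ we have $D=\mathbf 1_{(1/2,1]}$ and $H_\theta(g)=2^\theta-1$. We shall show that every step function of unit variance can be arranged to do at least as well. Monotone arrangements do not suffice. If $g$ is monotone and takes the values $-1,0,1$ with probabilities $p,1-2p,p$, then for $\theta<1$ the ratio $H_\theta(g)/\Var g$ tends to $\theta/2<2^\theta-1$ as $p\to0$.

The comparison with the coin will come from the following fact.

\begin{lem}\label{lem:cmp}
Let $b>1$, and let $p$ be a non-increasing probability density on $(1,\infty)$ with mean at most $(1+b)/2$. Then, for $\theta\in(0,1]$,
\[
\theta\int_1^\infty x^{\theta-1}p(x)\,dx\ge\frac{b^\theta-1}{b-1}.
\]
For $\theta<1$, equality holds only if $p$ is uniform on $(1,b)$.
\end{lem}

\begin{proof}
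By Khinchine's representation \cite[Section V.9]{Fel}, $p$ is the density of $1+UL$, where $U$ is uniform on $(0,1)$ and $L>0$ is independent of $U$. The hypothesis says that $\E L\le b-1$. The function $x^{\theta-1}$ is convex and non-increasing, so
\[
\E(1+UL)^{\theta-1}\ge\E(1+U\,\E L)^{\theta-1}\ge\E(1+(b-1)U)^{\theta-1}=\frac{b^\theta-1}{\theta(b-1)} .
\]
For $\theta<1$ it is strictly convex and strictly decreasing, and equality forces $L=b-1$ almost surely.
\end{proof}

The next lemma is the main step. It says that if the skewness is nonnegative, then some upper part of the distribution can be left in increasing order, provided that the rest can be arranged as well as a coin.

\begin{lem}\label{lem:cut}
Let $h$ be bounded, non-decreasing, left-continuous and nonconstant on $(0,1]$, with nonnegative third central moment. Write $m,V,D$ for its associated functions. There is $c\in[0,1)$ with the following properties.
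\begin{enumerate}
\item[(i)] If $h$ is constant on $(a,1]$, then $c\le a$.
\item[(ii)] For every $\theta\in(0,1]$,
\[
B_\theta:=\theta\int_c^1D(u)^2u^{-1-\theta}du+(2^\theta-1)\,c^{1-\theta}V(c)\ \ge\ (2^\theta-1)\Var h .
\]
\item[(iii)] For $\theta<1$ this inequality is strict, unless $h$ is constant on both $(0,\frac12]$ and $(\frac12,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
Normalize so that $V(1)=1$. Since $h$ is non-decreasing,
\begin{equation}\label{eq:D}
D(u)=\int_0^u(h(u)-h(v))\,dv=\int_{(0,u)}t\,dh(t).
\end{equation}
Thus $D$ is nonnegative and non-decreasing, $D(0+)=0$, and $dD$ is a nonzero positive measure on $(0,1)$. Define
\[
G(u):=3-\frac{3V(u)}u-2\int_u^1\frac{D(v)^2}{v^3}\,dv,\qquad T(u):=\int_0^u(h(v)-m(u))^3dv .
\]
Then $G(1)=0$ and $T(0+)=0$. By \eqref{eq:der}, almost everywhere,
\begin{equation}\label{eq:G}
G'=\frac{3uV-D^2}{u^3},\qquad T'=(h-m)^3-3m'V=-D\,G' .
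\end{equation}
The function $T'$ is bounded, so Fubini's theorem applies and yields the identity
\begin{equation}\label{eq:skew}
\int_0^1(h-m(1))^3=T(1)=-\int_0^1D(u)G'(u)\,du=\int_{(0,1)}G\,dD .
\end{equation}
The left side is nonnegative by assumption. Hence $G(u)\ge0=G(1)$ for some $u\in(0,1)$.

As $u\downarrow0$ we have $V(u)/u\to0$, because $h$ has a finite limit at zero. So $G$ extends continuously to $[0,1]$, with the value $-\infty$ allowed at zero. It therefore attains its maximum at some $c\in[0,1)$, and $G(c)\ge0$. If $c>0$, the right derivative of $G$ at $c$ is nonpositive, and \eqref{eq:G} gives
\begin{equation}\label{eq:first}
D(c+)^2\ge3cV(c).
\end{equation}

Suppose that $h$ is constant on $(a,1]$. There $D$ is a positive constant, so $u^3G'=3uV-D^2$ is continuous and strictly increasing. Thus $G$ has no local maximum in $(a,1)$. This proves (i).

For (ii), define
\[
p(x):=\begin{cases}D(1/x)^2,&1<x<1/c,\\ cV(c),&1/c\le x<2/c,\\ 0,&x\ge2/c.\end{cases}
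\]
When $c=0$ only the first line is used, and the terms containing $V(c)$ below are omitted. By \eqref{eq:D} and \eqref{eq:first}, $p$ is non-increasing. The substitution $x=1/u$ gives
\begin{align*}
\int_1^\infty p(x)\,dx&=\int_c^1\frac{D^2}{u^2}\,du+V(c)=1,\\
\int_1^\infty xp(x)\,dx&=\int_c^1\frac{D^2}{u^3}\,du+\frac{3V(c)}{2c}=\frac{3-G(c)}2\le\frac32,\\
\theta\int_1^\infty x^{\theta-1}p(x)\,dx&=B_\theta .
\end{align*}
Lemma \ref{lem:cmp} with $b=2$ proves (ii).

If equality holds for some $\theta<1$, then $p$ is uniform on $(1,2)$. This forces $V(c)=0$, since otherwise \eqref{eq:first} makes $p$ jump between two positive values at $1/c$. Hence $D$ vanishes on $(0,c]$, and $D(1/x)^2=p(x)$ for almost all $x>1$. So $D=\mathbf 1_{(1/2,1]}$, and by \eqref{eq:D} the measure $dh$ is concentrated at $\frac12$. This proves (iii).
\end{proof}

Applying the lemma repeatedly, each time from the side to which the remaining distribution is skewed, gives the rearrangement that we need.

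\begin{thm}\label{thm:re}
Every step function on $(0,1]$ with finitely many values has a rearrangement $g$ such that
\[
H_\theta(g)\ge(2^\theta-1)\Var g\qquad\text{for all }\theta\in(0,1].
\]
\end{thm}

\begin{proof}
We use induction on the number of values taken with positive probability. The case of one value is trivial. Since $H_\theta(-g)=H_\theta(g)$, we may change the sign of the function and assume that its third central moment is nonnegative. Let $h$ be its non-decreasing left-continuous rearrangement, and take $c$ from Lemma \ref{lem:cut}. If $c=0$, then $g=h$ works.

If $c>0$, the function $u\mapsto h(cu)$ has variance $V_h(c)/c$, and by (i) it takes fewer values than $h$. Let $g_0$ be its rearrangement given by the induction hypothesis. Put $g(u):=g_0(u/c)$ for $u\le c$ and $g(u):=h(u)$ for $u>c$. This is a rearrangement of $h$. For $u\le c$ we have $D_g(u)=cD_{g_0}(u/c)$. For $u>c$ we have $D_g(u)=D_h(u)$, because $g$ and $h$ have the same integral over $(0,c]$. Consequently
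\begin{equation}\label{eq:glue}
H_\theta(g)=\theta\int_c^1D_h(u)^2u^{-1-\theta}du+c^{2-\theta}H_\theta(g_0).
\end{equation}
The right side is at least $B_\theta$, and (ii) completes the induction.
\end{proof}

We can now bound the worst-case spectral risk of an independent sum.

\begin{thm}\label{thm:spec}
For every square integrable spectrum $\phi$,
\[
\rind(\mu,\sigma,\phi)\ge\mu+\kappa(\sigma)K_\phi,\qquad \riid(\mu,s,n,\phi)\ge\mu+\gamma_nsK_\phi .
\]
If $\phi$ is bounded, $n\ge2$, and $s$ and all $\sigma_i$ are positive, then both inequalities are strict unless $\phi$ is constant on each of $(0,\frac12)$ and $(\frac12,1)$.
\end{thm}

\begin{proof}
Let $q\in L^2(0,1)$ be non-decreasing and nonconstant. Approximate it in $L^2$ by non-decreasing step functions, rearrange these by Theorem \ref{thm:re}, and apply Lemma \ref{lem:con}. For any positive $\theta_i$ with sum one, we obtain
\begin{equation}\label{eq:q}
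\sup_S\int_0^1qF_S^{-1}\ \ge\ \sqrt{\Var q}\,\sum_{i=1}^n\sigma_i\sqrt{2^{\theta_i}-1},
\end{equation}
where $S$ ranges over sums of independent centered terms with variances $\sigma_i^2$. By continuity, the supremum over $\theta$ of the sum on the right is $\kappa(\sigma)$. For $\sigma_i=s/\sqrt n$ and $\theta_i=1/n$, the sum equals $\gamma_ns$ and i.i.d.\ terms suffice. Taking $q=\phi$ proves both inequalities, the case of constant $\phi$ being trivial.

For strictness, suppose that $\phi$ is bounded and not of the exceptional form. Let $h$ be the non-decreasing left-continuous rearrangement of $\phi$ or of $-\phi$, chosen to have nonnegative third central moment. Take $c$ from Lemma \ref{lem:cut}. If $c=0$, put $g_j:=h_j:=h$. Otherwise, obtain $h_j$ from $h$ by averaging over each of $j$ equal subintervals of $(0,c]$. Obtain $g_j$ from $h_j$ by rearranging its part on $(0,c]$, after rescaling, according to Theorem \ref{thm:re}. The $h_j$ are non-decreasing and converge to $h$ in $L^2$. Averaging preserves the integral over $(0,c]$, so \eqref{eq:glue} applies. Together with (iii) it gives
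\[
\liminf_{j\to\infty}H_\theta(g_j)\ge B_\theta>(2^\theta-1)K_\phi^2,\qquad 0<\theta<1 .
\]
A maximizer in the definition of $\kappa(\sigma)$ has all $\theta_i\in(0,1)$, because $\sqrt{2^\theta-1}$ has infinite slope at zero. Undo the change of sign, if any, and apply Lemma \ref{lem:con} to $g_j$ with this maximizer, or with $\theta_i=1/n$ in the i.i.d.\ case. Letting $j\to\infty$ gives the strict inequalities.
\end{proof}

The bound is proportional to $K_\phi$, so it passes to the general case. This is our main result.

\begin{thm}\label{thm:main}
Under Assumption \ref{ass}, for every $n$ and every $\sigma\in[0,\infty)^n$,
\[
\sqrt{\ln2}\,\|\sigma\|_2K_\Phi\le\gamma_n\|\sigma\|_2K_\Phi\le\kappa(\sigma)K_\Phi\le\rind(\mu,\sigma,\Phi)-\mu\le\|\sigma\|_2K_\Phi .
\]
Likewise, $\gamma_nsK_\Phi\le\riid(\mu,s,n,\Phi)-\mu\le sK_\Phi$.
\end{thm}

\begin{proof}
Exchange the supremum over distributions with the supremum over $\phi\in\Phi$, and use Theorem \ref{thm:spec}, \eqref{eq:li} and \eqref{eq:kappa}.
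\end{proof}

Risk measures that depend only on the mean and a small upper tail gain even less from independence.

\begin{cor}
Under Assumption \ref{ass}, suppose that every $\phi\in\Phi$ is constant on $(0,1-\epsilon)$, where $0<\epsilon<1$. Then
\[
\rind(\mu,\sigma,\Phi)-\mu\ge\Big(\frac{1-\epsilon}{\epsilon}\ln\frac1{1-\epsilon}\Big)^{1/2}\|\sigma\|_2K_\Phi .
\]
For $\epsilon=0.05$ the factor exceeds $0.987$.
\end{cor}

\begin{proof}
Put $b:=1/(1-\epsilon)$. Approximate a nonconstant $\phi\in\Phi$ by non-decreasing step functions $h$ that are constant on $(0,1-\epsilon]$. The probability density $D_h(1/x)^2/\Var h$ is non-increasing and supported on $(1,b)$, so its mean is at most $(1+b)/2$. Lemma \ref{lem:cmp} and the inequality $b^\theta-1\ge\theta\ln b$ give $H_\theta(h)\ge\theta\frac{\ln b}{b-1}\Var h$. Discard the terms with $\sigma_i=0$, and apply Lemma \ref{lem:con} with $g=h$ and $\theta_i=\sigma_i^2/\|\sigma\|_2^2$.
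\end{proof}

We turn to sharpness. The exceptional spectra in Theorem \ref{thm:spec} are the mixtures of the constant spectrum and $\phi_*:=2\cdot\mathbf 1_{(1/2,1)}$. The latter defines CVaR at level one half and has $K_{\phi_*}=1$. For a centered $S$,
\begin{equation}\label{eq:med}
\rho_{\phi_*}(S)=\int_{1/2}^1F_S^{-1}-\int_0^{1/2}F_S^{-1}=\min_a\E|S-a|=\E[fS].
\end{equation}
Here $f$ equals $1$ above a median of $S$ and $-1$ below it. At the median it takes a value in $[-1,1]$ chosen so that $\E f=0$. If $S=\sum X_i$ is feasible for $\rind$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:w}
\rho_{\phi_*}(S)\le\sum_i\sigma_i\sqrt{w_i},\qquad w_i:=\Var\E[f\mid X_i].
\end{equation}
For two terms the $w_i$ can be bounded directly. The symmetric case of the next lemma is the asymptotic form, at density one half, of the theorem of Ahlswede and Katona \cite{AK}.

\begin{lem}\label{lem:two}
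Let $X_1,X_2$ be independent, and let $f=f(X_1,X_2)$ take values in $[-1,1]$ and have mean zero. Then $(1+w_1)(1+w_2)\le2$.
\end{lem}

\begin{proof}
Let $X_1'$ be an independent copy of $X_1$, and put $f':=f(X_1',X_2)$. Let $Z:=\E[f\mid X_1]$, $Z':=\E[f'\mid X_1']$ and $\Delta:=\E|Z-Z'|$. We use twice that $|y-z|\le1-yz$ for $y,z\in[-1,1]$:
\[
w_2=\E[ff']\le1-\E|f-f'|\le1-\Delta,
\]
\[
2w_1=\E(Z-Z')^2\le\Delta-\E\big[ZZ'|Z-Z'|\big].
\]
Put $I_t:=\mathbf 1_{\{Z>t\}}$ and $I_t':=\mathbf 1_{\{Z'>t\}}$, so that $|Z-Z'|=\int(I_t-I_t')^2dt$. As $Z,Z'$ are independent and centered,
\[
-\E\big[ZZ'|Z-Z'|\big]=2\int(\E[ZI_t])^2dt\le2w_1\int\Var I_t\,dt=w_1\Delta .
\]
Thus $\Delta\ge2w_1/(1+w_1)$, and $1+w_2\le2-\Delta\le2/(1+w_1)$.
\end{proof}

For more terms we quote the following result. It is Theorem 1.1 of the preprint \cite{Leb}, in the asymptotic form computed there in the proof of Corollary 1.2. Its proof is computer-assisted, and its author reports a formalization in Lean.

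\begin{thm}\label{thm:leb}
(Lebedev \cite{Leb}) Fix $n\ge2$. If an $n$-uniform hypergraph has $N$ vertices, $p\binom Nn$ edges and degrees $d_1,\dots,d_N$, then
\[
\frac1N\sum_{j=1}^N\Bigg(\frac{d_j}{\binom{N-1}{n-1}}\Bigg)^2\le\max\big\{p^{2-1/n},\ (1-p)^{2-1/n}+2p-1\big\}+o(1)
\]
as $N\to\infty$, uniformly over such hypergraphs.
\end{thm}

Part (a) below does not use this theorem. The upper bound in (b) is a translation of it, and (c) is derived from (b).

\begin{thm}\label{thm:sharp}
For CVaR at level one half the following hold.
\begin{enumerate}
\item[(a)] For $n=2$ and every $\sigma$, $\ \rind(\mu,\sigma,\phi_*)=\mu+\kappa(\sigma)$.
\item[(b)] For every $n$, $\ \riid(\mu,s,n,\phi_*)=\mu+\gamma_ns$.
\item[(c)] For every $n$ and $\sigma$, $\ \rind(\mu,\sigma,\phi_*)\le\mu+\sqrt{\ln2}\,\|\sigma\|_2+\|\sigma\|_4$.
\end{enumerate}
In particular, $\sqrt{\ln2}$ cannot be replaced by a larger absolute constant in the lower bound for $\rind$.
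\end{thm}

\begin{proof}
The lower bounds come from Theorem \ref{thm:spec}. Part (a) follows from \eqref{eq:w} and Lemma \ref{lem:two}.

In (b) we may assume that $n\ge2$. The function $f$ in \eqref{eq:med} is symmetric in $X_1,\dots,X_n$, so the $w_i$ have a common value $w$. Attach independent copies $\xi_1,\dots,\xi_N$ of $X_1$ to $N$ vertices. Given these, include each set $\{j_1,\dots,j_n\}$ independently as an edge, with probability $(1+f(\xi_{j_1},\dots,\xi_{j_n}))/2$. The edge density has mean $\frac12$. Its variance is $O(1/N)$, because the indicators of disjoint edges are independent. Given $\xi_j$, the normalized degree of vertex $j$ has mean $(1+\E[f\mid X_1=\xi_j])/2$. By Jensen's inequality its second moment is at least $(1+w)/4$. Taking expectations in Theorem \ref{thm:leb} and letting $N\to\infty$ gives $(1+w)/4\le2^{1/n}/4$. Now \eqref{eq:w} yields $\rho_{\phi_*}(S)\le\gamma_ns$.

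For (c), let $S=\sum X_i$ be feasible and fix $k\ge2$. Let $\eta_i$ be Bernoulli variables of mean $1/k$, independent of each other and of the $X_i$. Let $S'$ be the sum of $k$ independent copies of $\sum_i\eta_iX_i$. It is a centered i.i.d.\ sum of variance $\|\sigma\|_2^2$.

Write $1+z_i(t)$ for the characteristic function of $X_i$, so that $|z_i(t)|\le\sigma_i^2t^2/2$. The characteristic functions of $S$ and $S'$ are $\prod(1+z_i)$ and $\prod(1+z_i/k)^k$. Since $|1+rz_i|\le1$ for $r\in[0,1]$, Taylor's formula gives $|(1+z_i/k)^k-1-z_i|\le|z_i|^2/2$. The two products therefore differ by at most $\min\{2,\|\sigma\|_4^4t^4/8\}$. From $|y|=\frac2\pi\int_0^\infty(1-\cos ty)\,t^{-2}dt$ we get, for every $a$,
\[
\big|\E|S-a|-\E|S'-a|\big|\le\frac2\pi\int_0^\infty\min\Big\{2,\frac{\|\sigma\|_4^4t^4}8\Big\}\frac{dt}{t^2}=\frac8{3\pi}\|\sigma\|_4 .
\]
By \eqref{eq:med} and (b), $\rho_{\phi_*}(S)\le\gamma_k\|\sigma\|_2+\|\sigma\|_4$. Letting $k\to\infty$ proves (c). The last assertion follows by taking equal $\sigma_i$, for which $\|\sigma\|_4=n^{-1/4}\|\sigma\|_2$.
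\end{proof}

The upper bound in Theorem \ref{thm:main} is attained too. Take $\phi(u)=-\ln(1-u)$, for which $K_\phi=1$. For positive $\sigma_i$, let $\Gamma_i$ be independent gamma variables with unit scale and shapes $\theta_i=\sigma_i^2/\|\sigma\|_2^2$, and put $X_i=\|\sigma\|_2(\Gamma_i-\theta_i)$. The sum has quantile function $\|\sigma\|_2(\phi-1)$, so $\rind(\mu,\sigma,\phi)=\mu+\|\sigma\|_2$. Formula \eqref{eq:li} assigns the same value to $\phi$ and $\phi_*$. Under independence the first gains nothing, while the second approaches the largest possible gain.

The result can also be stated without risk measures. Recall the Wasserstein distance $W_2(Y,S)=\|F_Y^{-1}-F_S^{-1}\|_2$. Let $\delta_n(Y)$ be its infimum over all sums $S$ of $n$ i.i.d.\ variables, and let $\delta_\infty(Y)$ be its infimum over all infinitely divisible $S$.

\begin{cor}
Every $Y$ of finite variance satisfies
\[
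\delta_n(Y)^2\le(1-\gamma_n^2)\Var Y,\qquad\delta_\infty(Y)^2\le(1-\ln2)\Var Y .
\]
By Theorem \ref{thm:sharp}, both are equalities when $Y=\pm1$ with equal probabilities.
\end{cor}

\begin{proof}
We may assume that $Y$ is centered with variance one. For a centered $S$ of variance $s^2$,
\[
W_2(Y,S)^2=1+s^2-2\int_0^1F_Y^{-1}F_S^{-1}.
\]
The i.i.d.\ case of \eqref{eq:q}, with $q=F_Y^{-1}$ and $s=\gamma_n$, gives the first inequality. Choose such sums $S_n$ with $W_2(Y,S_n)^2\le1-\gamma_n^2+1/n$. They are tight, and any weak limit point is infinitely divisible \cite[Section XVII.1]{Fel}. Lower semicontinuity of $W_2$ gives the second inequality.

For the coin, it suffices to consider centered $S$ of finite variance. The integral above is then $\rho_{\phi_*}(S)\le\gamma_ns$, so $W_2(Y,S)^2\ge1+s^2-2\gamma_ns\ge1-\gamma_n^2$. Finally, $\delta_\infty\ge\delta_n$ for every $n$.
\end{proof}

\section{Robust Portfolio Optimization}

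The bound is not limited to uncorrelated assets. Suppose that the returns of $d$ assets follow the model $R=\mu+A\xi$, where now $\mu\in\mathbb R^d$, and $\mu$ and $A\in\mathbb R^{d\times n}$ are known. The factors $\xi_1,\dots,\xi_n$, which may include residuals, are independent with mean zero and variance one. Their distributions are otherwise unknown. Every covariance matrix $\Sigma=AA^\top$ can arise in this way. For a portfolio $x$ in a nonempty compact set $\mathcal X\subset\mathbb R^d$, let
\[
J(x):=\sup_\xi\rho_\Phi(-R^\top x).
\]
Evaluating $J$ is a nonconvex problem over $n$ distributions. We compare its minimum with
\[
v(t):=\min_{x\in\mathcal X}\ -\mu^\top x+tK_\Phi\sqrt{x^\top\Sigma x},
\]
which is a second-order cone program when $\mathcal X$ is a polytope. The case $t=1$ is Li's robust portfolio problem \cite[Section 3]{Li}, which uses only $\mu$ and $\Sigma$.

\begin{cor}
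Under Assumption \ref{ass},
\[
v(\sqrt{\ln2})\le v(\gamma_n)\le\inf_{x\in\mathcal X}J(x)\le v(1).
\]
If all portfolios in $\mathcal X$ have the same expected return $r$, then every minimizer $\hat x$ of Li's problem satisfies
\[
J(\hat x)+r\le\frac1{\gamma_n}\inf_{x\in\mathcal X}\big(J(x)+r\big),\qquad\text{where }\frac1{\gamma_n}<1.202 .
\]
\end{cor}

\begin{proof}
The loss is $-\mu^\top x-\sum_i(A^\top x)_i\xi_i$. As the factor distributions vary, the terms of the sum range in distribution over all independent centered variables with standard deviations $\sigma_i=|(A^\top x)_i|$. Thus $J(x)=\rind(-\mu^\top x,\sigma,\Phi)$ and $\|\sigma\|_2^2=x^\top\Sigma x$. Theorem \ref{thm:main} gives the first claim. For the second, it gives for every $x\in\mathcal X$
\[
J(\hat x)+r\le K_\Phi\sqrt{\hat x^\top\Sigma\hat x}\le K_\Phi\sqrt{x^\top\Sigma x}\le\frac{J(x)+r}{\gamma_n}.\qedhere
\]
\end{proof}

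The constant $\sqrt{\ln2}$ in the first claim cannot be increased. This follows from Theorem \ref{thm:sharp}(c), with $\Phi=\{\phi_*\}$, $A$ the identity matrix, $\mathcal X$ the single equally weighted portfolio, and $n\to\infty$. We do not claim that the factor in the second claim is optimal.

\section{Concluding Remarks}

For every law invariant coherent risk measure on $L^2$, Li's closed-form premium remains accurate within the factor $\sqrt{\ln2}$ when the loss is known to be a sum of independent terms with given variances. No amount of diversification changes this, and CVaR at level one half shows that the factor is exact.

One finer question remains open. We have shown that the bound $\kappa(\sigma)$ is attained for two terms, and asymptotically when $\|\sigma\|_4/\|\sigma\|_2\to0$, but not for every $\sigma$. That would follow if Lemma \ref{lem:two} extended to $\prod_{i=1}^n(1+w_i)\le2$ for all $n$.

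\end{document}
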